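\documentclass[11pt]{amsart}
\usepackage{mathtools,amssymb,geometry,hyperref}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathsf E}
\newcommand{\cA}{\mathcal A}
\newcommand{\cC}{\mathcal C}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cK}{\mathcal K}
\newcommand{\cL}{\mathcal L}
\newcommand{\cM}{\mathcal M}
\newcommand{\cO}{\mathcal O}
\newcommand{\cP}{\mathcal P}
\newcommand{\cW}{\mathcal W}
\newcommand{\ud}{\mathrm d}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\title[Stopping boundaries in controller vs.\ stopper games]{Bernoulli free boundaries in singular-controller vs.\ stopper games with incompatible constraints}
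\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{zero-sum games, singular control, optimal stopping, gradient constraints, smooth fit, Bernoulli problem, free boundary regularity}

\begin{document}

\begin{abstract}
We analyse finite-horizon zero-sum games between a singular controller and a stopper in $\R^d$, with smooth bounded data and uniformly elliptic noise. The slope of the stopping payoff $g$ may exceed the uniformly positive marginal cost of control $f$. Continuous controls and controls with jumps (for which we take $f$ independent of the state) then lead to different variational inequalities. We prove that, in both games and in every dimension, the stopping boundary in the region $|\nabla g|>f$ is locally a Lipschitz graph with a continuous spatial normal. With continuous controls, smooth fit holds exactly at the boundary points where $|\nabla g|\le f$. At the others it is replaced by a condition of Bernoulli type, and for $d=2$ the value is $C^{1,1/2}$ in space up to that part of the boundary. Examples show that the exponent $1/2$ is optimal and that, with jumps, the normal need not be H\"older continuous.
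\end{abstract}

\maketitle

\section{Introduction}

This paper concerns zero-sum games in which a controller steers a process in $\R^d$,
\begin{equation}\label{eq:sde}
\ud X_s=b(X_s)\,\ud s+\sigma(X_s)\,\ud W_s+n_s\,\ud\nu_s ,
\end{equation}
by choosing a unit vector $n$ and a non-decreasing process $\nu$, while a stopper chooses when to terminate it. The controller pays the stopper a running amount $h$, a final amount $g$, and a price $f$ for each unit of control. Write $\cP u=\partial_tu+\cL u-ru+h$, where $\cL$ generates the uncontrolled process and $r$ is the discount rate. Two variational inequalities are associated with the game:
\begin{align}
\min\big\{\max\{\cP u,\,g-u\},\,f-|\nabla u|\big\}&=0,\label{eq:minmax}\\
\max\big\{\min\{\cP u,\,f-|\nabla u|\},\,g-u\big\}&=0.\label{eq:maxmin}
\end{align}
Bovo, De Angelis and Issoglio \cite{BDI} proved that the value solves both in a Sobolev class, under the compatibility condition
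\begin{equation}\label{eq:comp}
|\nabla g|\le f .
\end{equation}
In particular its gradient is continuous, which is the principle of smooth fit. Condition \eqref{eq:comp} is restrictive: it says that moving the state never lowers the stopping payoff by more than the move costs. Without it, the constraints $u\ge g$ and $|\nabla u|\le f$ can conflict. Our aim is to describe the stopping boundary in that case.

We work with smooth bounded data, uniformly elliptic noise and $\inf f>0$. When jumps are allowed we also take $f$ independent of $x$. We first show that \eqref{eq:minmax} and \eqref{eq:maxmin} describe different games. The value $v$ with jumps solves \eqref{eq:minmax} and retains the gradient constraint. The value $v^c$ with continuous controls solves \eqref{eq:maxmin} and retains the obstacle constraint.

The main result is Theorem \ref{thm:main}. In both games and in every dimension, the part of the stopping boundary lying in $\{|\nabla g|>f\}$ is a Lipschitz hypersurface with a continuous spatial normal. No convexity, monotonicity or flatness is assumed. The value $v^c$ satisfies smooth fit at a boundary point if and only if $|\nabla g|\le f$ at that point. At all other boundary points its limits from the continuation region satisfy
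\begin{equation}\label{eq:bern}
v^c=g,\qquad |\nabla v^c|=f .
\end{equation}
Thus $v^c-g$ leaves zero with a prescribed positive slope, as in the Bernoulli problems of Alt and Caffarelli \cite{AC} and Caffarelli and V\'azquez \cite{CV}. For $d=2$ we prove that $v^c$ is $C^{1,1/2}$ in space up to this part of the boundary (Theorem \ref{thm:holder}). Both regularity statements are sharp (Proposition \ref{prop:sharp}): the exponent $1/2$ cannot be raised, and with jumps the boundary may fail to be $C^{1,\alpha}$ for every $\alpha>0$.

The classical theory of Lipschitz free boundaries \cite{Caf,DS} does not apply directly. In the continuation region we only know $\cP u\ge0$, and $\cP u$ can be unbounded near the boundary. Moreover, condition \eqref{eq:bern} can lose obliqueness. We study instead the convex hull of $0$ and of the cluster values, at a boundary point, of the gradients of penalised approximations of $u-g$. A Bernstein argument shows that suitable extreme points of this set give linear upper bounds for blow-ups of $u-g$. Two such points would confine a subharmonic function of linear growth to a wedge. Hence the set is a segment, and its direction is the normal.

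The penalisation comes from \cite{BDI}, and the interior bound on the penalty follows Evans \cite{Ev}. Proving $C^1$ regularity by confining the range of the gradient is an idea familiar from degenerate variational problems (see, e.g., \cite{DSS}). Our barrier is in the spirit of Bony's propagation of maxima \cite{Bony}. The exponent $1/2$ has the same geometric origin as for the distance function around an obstacle \cite{ABC}.

Controller--stopper games were studied by Maitra and Sudderth \cite{MS} in discrete time and by Karatzas and Sudderth \cite{KS} for linear diffusions. Singular controls were introduced by Hernandez-Hernandez, Simon and Zervos \cite{HSZ}, whose work is the closest to ours in that it does not impose \eqref{eq:comp}. In one dimension and with infinite horizon, they prove a verification theorem, distinguish reflecting from repelling boundary points, and solve examples whose value is not $C^1$. The extensions of \cite{BDI} to degenerate noise \cite{BDP} and to the half-line \cite{BD2} keep a compatibility condition. Saddle points and finer regularity were obtained in \cite{BD1,BM} for $d=1$ and $g$ independent of $x$. We know of no earlier regularity result for the stopping boundary in several dimensions when \eqref{eq:comp} fails.

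Sections \ref{sec:not} and \ref{sec:set} contain the notation and the statements. Section \ref{sec:pen} treats the penalised problem and Section \ref{sec:vi} identifies its limits. The main theorem is proved in Section \ref{sec:bdry} and the H\"older estimates in Section \ref{sec:further}. Section \ref{sec:method} comments on the method, and the examples are in the appendix.

\section{Notation}\label{sec:not}

Let $\cO=(0,T)\times\R^d$, with points $z=(t,x)$ and $x=(x',x_d)$. The symbols $\nabla$ and $D^2$ refer to the space variables. We write $C_b^\infty$ for smooth functions that are bounded together with all their derivatives. For open $O\subset\cO$ let
\[
\cW(O)=\bigcap_{m<\infty}W^{1,2,m}_{\rm loc}(O).
\]
Functions in $\cW(O)$ have a continuous spatial gradient. A viscosity solution of \eqref{eq:minmax} or \eqref{eq:maxmin} is a continuous function for which the left-hand side is $\ge0$ on smooth functions touching from above, and $\le0$ on those touching from below. Positive constants $c,C$ may change from line to line, but never depend on the penalisation parameters.

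\section{Setting and Main Results}\label{sec:set}

Let $W$ be a Brownian motion on a filtered probability space satisfying the usual conditions. The class $\cA_t$ consists of pairs $(n,\nu)$ such that $n$ is progressively measurable with $|n|=1$, and $\nu$ is adapted, right-continuous and non-decreasing, with $\nu_{0-}=0$ and $\E[\nu_{T-t}^2]<\infty$. The subclass $\cA^c_t$ consists of those with $\nu$ continuous and $\nu_0=0$. Let $X$ solve \eqref{eq:sde} with $X_{0-}=x$. For a stopping time $\tau\le T-t$ put
\[
\cJ_{t,x}(n,\nu,\tau)=\E\Big[e^{-r\tau}g(t+\tau,X_\tau)+\int_0^\tau e^{-rs}h(t+s,X_s)\,\ud s+\int_{[0,\tau]}e^{-rs}f(t+s,X_s)\,\ud\nu_s\Big],
\]
and define
\[
v=\inf_{\cA_t}\sup_\tau\cJ_{t,x},\qquad v^c=\inf_{\cA^c_t}\sup_\tau\cJ_{t,x}.
\]
We set $a=\sigma\sigma^\top$, so that $\cL=\frac12\tr(aD^2)+b\cdot\nabla$. The following is in force throughout.

\begin{assumption}\label{ass}
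The functions $b,\sigma,f,g,h$ are in $C^\infty_b$, $a$ is uniformly positive definite, $\inf f>0$ and $r\ge0$. In statements about $v$, the function $f$ depends on $t$ only.
\end{assumption}

For $u\in\{v,v^c\}$ we introduce
\[
w=u-g,\qquad \cC=\{w>0\}\cap\cO,\qquad \Gamma=\partial\cC\cap\cO,\qquad \cK=\{|\nabla g|>f\},
\]
and write $\cC_t$ for the section of $\cC$ at time $t$.

\begin{proposition}\label{prop:value}
Let $u\in\{v,v^c\}$. Then $u$ is bounded and locally Lipschitz in $\cO$, and $u\in\cW(\cC)$. The function $v$ is a viscosity solution of \eqref{eq:minmax} and $v^c$ is a viscosity solution of \eqref{eq:maxmin}. For $\eta>0$ and every control in the corresponding class, the stopping time
\[
\tau_\eta=\inf\{s\ge0: w(t+s,X_s)\le\eta\}\wedge(T-t)
\]
satisfies $\cJ_{t,x}(n,\nu,\tau_\eta)\ge u(t,x)-\eta$.
\end{proposition}

So both games have a value when the stopper may react to the controlled path, and $\Gamma$ is the stopping boundary. We can now state our main result.

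\begin{theorem}\label{thm:main}
Let Assumption \ref{ass} hold, let $d\ge1$ and let $u\in\{v,v^c\}$.
\begin{enumerate}
\item[(i)] Near each point of $\Gamma\cap\cK$, after a rotation of space, $\cC=\{x_d>\gamma(t,x')\}$. The function $\gamma$ is Lipschitz, and $\nabla_{x'}\gamma$ exists everywhere and is continuous in $(t,x')$. If $N$ is the spatial unit normal pointing into $\cC$, the equation
\begin{equation}\label{eq:roots}
|\nabla g+\ell N|=f
\end{equation}
has real roots $0<\ell_-\le\ell_+$ at each point of $\Gamma\cap\cK$.
\item[(ii)] Let $u=v^c$. Then $\nabla v^c$ extends continuously from $\cC$ to $\cC\cup\Gamma$, with
\[
\nabla v^c=\nabla g\ \text{ on }\Gamma\setminus\cK,\qquad \nabla v^c=\nabla g+\ell_-N\ \text{ on }\Gamma\cap\cK .
\]
\item[(iii)] Let $u=v$ and $z_0=(t_0,x_0)\in\Gamma\cap\cK$. Exactly one of the following holds.
\begin{enumerate}
\item[(a)] The function $v(t_0,\cdot)$ is differentiable at $x_0$ with gradient $q=\nabla g+\ell_-N$, and $\nabla v(z)\to q$ as $z\to z_0$ in $\cC$.
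\item[(b)] We have $\ell_-<\ell_+$ and, with $q=\nabla g+\ell_+N$,
\[
v(t_0,x_0+y)\le v(z_0)+q\cdot y+o(|y|),
\]
with equality when $N\cdot y\le0$.
\end{enumerate}
\end{enumerate}
\end{theorem}

In case (a) the direction of control $-q$ points into $\cC$ or is tangent to $\Gamma$. In case (b) it points into $\{v<g\}$. These are multi-dimensional counterparts of the reflecting and repelling points of \cite{HSZ}. We call $z_0\in\Gamma\cap\cK$ \emph{transversal} if $\ell_-<\ell_+$ there and, when $u=v$, case (a) holds.

\begin{theorem}\label{thm:holder}
Let Assumption \ref{ass} hold.
\begin{enumerate}
\item[(i)] If $u\in\{v,v^c\}$ and $(t_0,x_0)$ is transversal, then near $x_0$ both $\partial\cC_{t_0}$ and the restriction of $u(t_0,\cdot)$ to $\overline{\cC_{t_0}}$ are $C^{1,\alpha}$ for all $\alpha<1$.
\item[(ii)] Let $u=v^c$ and $T_0<T$. There is $C$ such that, for all $t<T_0$,
\[
|\cL v^c(t,\cdot)|\le C\,w(t,\cdot)^{-1/2}\quad\text{a.e.\ in }\cC_t .
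\]
\item[(iii)] If $u=v^c$ and $d=2$, the conclusion of (i) holds with $\alpha=1/2$ at every point of $\Gamma\cap\cK$.
\end{enumerate}
\end{theorem}

\begin{proposition}\label{prop:sharp}
Let $d=2$, $b=0$, $\sigma=I$, $r=0$ and $f=1$. Each of the following occurs for suitable $T$, $g,h\in C_b^\infty(\R^2)$ and $(t_0,x_0)\in\Gamma\cap\cK$.
\begin{enumerate}
\item[(i)] For $u=v^c$, the restriction of $v^c(t_0,\cdot)$ to $\overline{\cC_{t_0}}$ is not $C^{1,\alpha}$ near $x_0$ for any $\alpha>1/2$.
\item[(ii)] For $u=v$, the curve $\partial\cC_{t_0}$ is not $C^{1,\alpha}$ near $x_0$ for any $\alpha>0$.
\end{enumerate}
\end{proposition}

\begin{remark}
Unlike \cite{BDI}, we do not treat unbounded data. For $v^c$ and $d\ge3$, we prove continuity of the gradient at points with $\ell_-=\ell_+$, but not H\"older continuity. Uniqueness for \eqref{eq:minmax}--\eqref{eq:maxmin} and existence of optimal controls are not addressed.
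\end{remark}

\section{Penalised Problem and A Priori Estimates}\label{sec:pen}

\subsection{Lipschitz bounds}
Fix a smooth, convex, non-decreasing function $\psi$ with $\psi(s)=0$ for $s\le0$ and $\psi(s)=s-1$ for $s\ge2$. For $\eps,\delta\in(0,1)$ consider
\begin{equation}\label{eq:pen}
\cP U=\Psi-\Xi\ \text{ in }\cO,\qquad U(T,\cdot)=g(T,\cdot),
\end{equation}
where
\[
H=|\nabla U|^2-f^2,\qquad \Psi=\psi(H/\eps),\qquad \Xi=\psi\big((g-U)/\delta\big).
\]
This equation is uniformly parabolic and semilinear, with quadratic growth in the gradient and $C_b^\infty$ data. It has a solution $U\in C^\infty_b$ by \cite[Thm.\ V.8.1]{LSU} and Schauder estimates. Put
\[
\lambda=\tfrac2\eps\psi'(H/\eps),\qquad \kappa=\tfrac1\delta\psi'\big((g-U)/\delta\big),\qquad \cM=\partial_t+\cL-\lambda\nabla U\cdot\nabla .
\]
Note that $\lambda=2/\eps$ wherever $\Psi\ge1$. Convexity gives $\Psi\le\lambda H/2$ and $\Xi\le\kappa|U-g|$. Hence
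\begin{equation}\label{eq:conv}
\lambda|\nabla U|^2-\Psi\ \ge\ \tfrac\lambda2\big(|\nabla U|^2+f^2\big)\ \ge\ \max\big\{\lambda f|\nabla U|,\ \Psi+\lambda f^2\big\}.
\end{equation}

\begin{lemma}\label{lem:lip}
We have $|U|+|\nabla U|\le C$, $\ -C\le\partial_tU\le C/(T-t)$ and $U\ge g-C\delta/\eps$.
\end{lemma}

\begin{proof}
Comparison with functions of $t$ gives $\pm U\le\|g\|_\infty+T\|h^\pm\|_\infty$. For large $C$, the function $g-C\delta/\eps$ is a subsolution, which proves the last claim.

Differentiating \eqref{eq:pen} in space gives
\begin{equation}\label{eq:grad}
\cM\nabla U=\kappa(\nabla U-\nabla g)-\lambda f\nabla f+O\big(1+|\nabla U|+|D^2U|\big).
\end{equation}
The terms containing $\lambda$ cancel in $\cM H$, and we find
\begin{equation}\label{eq:MH}
\cM H\ge 2\kappa\,\nabla U\cdot(\nabla U-\nabla g)+c|D^2U|^2-C\big(1+|\nabla U|^2\big).
\end{equation}
Thus $\cM H\ge-CH$ wherever $H\ge1+\|\nabla g\|_\infty^2$. The maximum principle bounds $H$, and so $\nabla U$.

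For the time derivative we use
\[
\cM U_t=\kappa(U_t-g_t)-\lambda ff_t+rU_t-h_t,\qquad -\cM U\ge\Psi+\lambda f^2-C,
\]
where the inequality follows from \eqref{eq:conv}. Choose $K\ge1$ with $Kf\ge(1+T)|f_t|$, and set
\[
Z_1=-U_t-KU,\qquad Z_2=(T-t)U_t+H-KU .
\]
Both are at most $C$ at $t=T$, because $\Xi=0$ there. Wherever $Z_1$ is large, $U_t\le-\|g_t\|_\infty$ and so $\cM Z_1\ge-C$. Wherever $Z_2$ is large, the total coefficient of $\kappa$ in $\cM Z_2$ is positive, and so
\[
\cM Z_2\ge-U_t+\Psi+c|D^2U|^2-C\ge-C .
\]
The last step uses $U_t\le\Psi+C|D^2U|+C$, from \eqref{eq:pen}. The maximum principle gives $Z_1,Z_2\le C$.
\end{proof}

\subsection{Passage to the limit}
We let $(\eps_k,\delta_k)\to0$ in one of two regimes:
\[
\text{(C)}\quad\delta_k=\eps_k^2,\qquad\qquad\text{(J)}\quad\eps_k=\delta_k^2 .
\]
In regime (J) we assume $f=f(t)$. Along a subsequence, the solutions $u_k$ converge locally uniformly in $\cO$ to a bounded, locally Lipschitz function $u\le g+C(T-t)$. We use the notation $w,\cC,\Gamma$ for this limit and put $w_k=u_k-g$. Section \ref{sec:vi} will show that $u=v^c$ in regime (C) and $u=v$ in regime (J).

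Let $T_0<T$. Where $U>g$ and $t<T_0$, equation \eqref{eq:pen} gives $\Psi\le C(1+|D^2U|)$. Also $\cM\Psi\ge\frac\lambda2\cM H$, since $\psi$ is convex. By \eqref{eq:MH} there are $c>0$ and $\mu_0>1$, depending on $T_0$, such that
\begin{equation}\label{eq:MPsi}
\cM\Psi\ge c\lambda\Psi^2\quad\text{wherever } U>g,\ t<T_0\text{ and }\Psi\ge\mu_0 .
\end{equation}

\begin{lemma}\label{lem:limit}
\begin{enumerate}
\item[(i)] The penalties $\Psi_k$ are locally uniformly bounded in $\cC$, and $\nabla u_k\to\nabla u$ locally uniformly there. Moreover $u\in\cW(\cC)$, with $|\nabla u|\le f$ and $\cP u\ge0$ in $\cC$. The last inequality holds a.e.\ and in the viscosity sense.
\item[(ii)] In regime (C), $u\ge g$ in $\cO$. In regime (J), $|\nabla u|\le f$ a.e.\ in $\cO$.
\item[(iii)] If a smooth $\varphi$ touches $u$ from below at a point where $|\nabla\varphi|<f$, then $\cP\varphi\le0$ and $u\ge g$ at that point.
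\end{enumerate}
\end{lemma}

\begin{proof}
(i) Let $\zeta=\rho^2-|z-z_1|^2$, where $\rho\le1$ and $\{\zeta\ge0\}\subset\cC$. For large $k$ we have $u_k>g$ on this ball. Suppose that $\Psi_k-K/\zeta$ has a positive maximum in the ball, with $K\ge\mu_0$. At that point $\lambda=2/\eps_k\ge c\Psi_k$, so
\[
c\lambda\Psi_k^2\le\cM(K/\zeta)\le CK\zeta^{-3}+C\lambda K\zeta^{-2}\le C\lambda\Psi_k^2/K .
\]
This is impossible for large $K$, so $\Psi_k\le K/\zeta$. The other claims follow from interior $L^m$ estimates, from $H_k\le\eps_k(\Psi_k+1)$, and from $\cP u_k=\Psi_k\ge0$.

(ii) Regime (C) is covered by Lemma \ref{lem:lip}. In regime (J), integrate \eqref{eq:pen} against a cut-off function. Since $\Xi_k\le C/\delta_k$, the local $L^1$ norms of $\Psi_k$ are $O(1/\delta_k)$. Hence $H_k^+\to0$ in $L^1_{\rm loc}(\cO)$, and the claim follows by weak lower semicontinuity.

(iii) We may assume that the touching is strict. At nearby minima of $u_k-\varphi$ we have $\Psi_k=0$, hence $\cP\varphi+\Xi_k\le o(1)$. This gives $\cP\varphi\le0$. It also bounds $\Xi_k$, which forces $u\ge g$.
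\end{proof}

\section{The Variational Inequalities}\label{sec:vi}

Lemma \ref{lem:limit} shows that $u$ solves \eqref{eq:maxmin} in regime (C) and \eqref{eq:minmax} in regime (J). It remains to identify $u$ with the value. We state the lower bound in a form that also serves for the examples.

\begin{lemma}\label{lem:ver}
Let $\varphi$ be bounded and locally Lipschitz in $\cO$, with $\varphi\le g+C(T-t)$. Suppose that on $O=\{\varphi>g\}$ we have $\varphi\in\cW(O)$, $|\nabla\varphi|\le f$ and $\cP\varphi\ge0$ a.e. Define $\tau_\eta$ using $\varphi-g$ in place of $w$. Then
\[
\varphi(t,x)\le\cJ_{t,x}(n,\nu,\tau_\eta)+\eta\quad\text{for all }(n,\nu)\in\cA^c_t .
\]
If $f=f(t)$ and $|\nabla\varphi|\le f$ a.e.\ in $\cO$, this holds for all $(n,\nu)\in\cA_t$.
\end{lemma}

\begin{proof}
On compact subsets of $O$, the mollification of $\varphi$ at scale $\rho$ satisfies both inequalities up to an error that vanishes uniformly. Indeed, the commutator with $\cL$ is $O(\rho^{1-(d+1)/m})$ for every $m$. In the second case the approximate gradient bound also holds along every jump.

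Let $S<T-t$ and $\tau=\tau_\eta\wedge S$. It\^o's formula and localisation give
\[
\varphi(t,x)\le\E\Big[e^{-r\tau}\varphi(t+\tau,X_\tau)+\int_0^\tau e^{-rs}h\,\ud s+\int_{[0,\tau]}e^{-rs}f\,\ud\nu_s\Big].
\]
Now let $S\uparrow T-t$. On $\{\tau_\eta<T-t\}$, right-continuity gives $\varphi\le g+\eta$ at time $\tau_\eta$. On the complement,
\[
\limsup_{S\uparrow T-t}\varphi(t+S,X_S)\le g(T,X_{T-t})+f\,\Delta\nu_{T-t},
\]
where the gradient bound is used if there is a final jump. The claim follows.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:value}]
By Lemma \ref{lem:ver} it suffices to prove $v^c\le u$ in regime (C) and $v\le u$ in regime (J). Use the bounded feedback control $n_s\,\ud\nu_s=-(\lambda\nabla u_k)(t+s,X_s)\,\ud s$. It\^o's formula and \eqref{eq:conv} give, almost surely and for all $S\le T-t$,
\begin{equation}\label{eq:path}
e^{-rS}u_k(t+S,X_S)+\int_0^Se^{-rs}\big[(h+\Xi_k)\,\ud s+f\,\ud\nu_s\big]\le u_k(t,x)+M_S .
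\end{equation}
Here $M$ is a stochastic integral whose integrand is bounded uniformly in $k$. In regime (C) we have $g\le u_k+C\eps_k$, so optional sampling gives $v^c\le u$.

Consider regime (J), and suppose first that $u(t,x)\ge g(t,x)$. Fix $\eta>0$ and take $k$ so large that $w_k(t,x)>-\eta$. Let $[s_i,s_i')$ be the successive intervals that begin when $w_k(t+s,X_s)$ falls to $-2\eta$ and end when it returns to $-\eta$. There are finitely many, and all end before $T-t$ because $w_k(T,\cdot)=0$. Let $L$ be their total length. On these intervals $\Xi_k\ge\eta/\delta_k-1$, so \eqref{eq:path} gives
\[
\E[L]\to0\ \text{ as }k\to\infty,\qquad \E[\nu_{T-t}^2]\le C .
\]
Put $\xi=\int n\,\ud\nu$. Define $\tilde\xi_s=\xi_{s_i}$ on $[s_i,s_i')$ and $\tilde\xi_s=\xi_s$ otherwise. This is a control in $\cA_t$, with jumps at the times $s_i'$. Let $\tilde X$ be its state process, and put $Y=X-\xi$ and $\tilde Y=\tilde X-\tilde\xi$. Outside the intervals $\tilde X-X=\tilde Y-Y$, so Gronwall's lemma gives $\E[\sup|\tilde Y-Y|^2]\le C\,\E[L]$.

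Given a stopping time $\tau$, let $S=s_i$ if $\tau\in[s_i,s_i')$, and $S=\tau$ otherwise. Then
\[
0\le\tau-S\le L,\qquad \tilde X_\tau-X_S=\tilde Y_\tau-Y_S,\qquad w_k(t+S,X_S)\ge-2\eta .
\]
Since $f=f(t)$, the cost of $\tilde\xi$ on $[0,\tau]$ exceeds that of $\xi$ on $[0,S]$ by at most $CL\nu_{T-t}$. Apply \eqref{eq:path} pathwise. The random payoff of $(\tilde\xi,\tau)$ is at most
\[
u_k(t,x)+M_\tau+2\eta+C\big(L(1+\nu_{T-t})+\sup|\tilde Y-Y|+\Lambda L^{1/4}\big),
\]
where $\Lambda$ is the $\frac14$-H\"older seminorm of $(Y,M)$. Kolmogorov's criterion gives $\E[\Lambda^2]\le C$. Take expectations and the supremum over $\tau$, then let $k\to\infty$ and $\eta\to0$. This yields $v(t,x)\le u(t,x)$.

For general $(t,x)$, take $\vartheta\in(\frac12,1)$ and minimise
\[
u(s,y)+\vartheta f(t)\sqrt{\eta^2+|y-x|^2}+(s-t)^2/\eta .
\]
For small $\eta$, Lemma \ref{lem:limit}(iii) gives $u\ge g$ at the minimiser. Letting $\eta\to0$ and $\vartheta\to1$, we obtain $y$ with $u(t,y)\ge g(t,y)$ and $u(t,y)+f(t)|y-x|\le u(t,x)$. An initial jump to $y$ shows that $v(t,x)\le u(t,x)$.
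\end{proof}

\section{The Stopping Boundary}\label{sec:bdry}

Throughout this section $z_0=(t_0,x_0)\in\Gamma$ is fixed, and $g_0=\nabla g(z_0)$, $f_0=f(z_0)$.

\subsection{Blow-ups and cluster values of the gradient}
A \emph{blow-up} is a locally uniform limit
\[
V(y)=\lim_j\rho_j^{-1}w(t_0,x_0+\rho_jy),\qquad\rho_j\downarrow0 .
\]
It is Lipschitz and $V(0)=0$. Since $w$ is locally Lipschitz in time, $\rho_j^{-1}w(t_0+\rho_j^2s,x_0+\rho_jy)$ has the same limit. Lemma \ref{lem:limit} and the stability of viscosity inequalities give three properties.
\begin{enumerate}
\item[(B1)] We have $|g_0+\nabla V|\le f_0$ a.e.\ on $\{V>0\}$. If $u=v$, this holds a.e.\ on $\R^d$. If $u=v^c$, then $V\ge0$.
\item[(B2)] We have $\tr(a(x_0)D^2V^+)\ge0$ in the viscosity sense on $\R^d$.
\item[(B3)] If $\varphi$ touches $V$ from below at a point of $\{V<0\}$, then $|g_0+\nabla\varphi|\ge f_0$ there.
\end{enumerate}

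Let $\Sigma$ be the set of all limits of $\nabla w_{k_j}(z_j)$ with $k_j\to\infty$ and $z_j\to z_0$. It is compact, and so is
\[
A=\operatorname{conv}(\Sigma\cup\{0\}).
\]
By construction, $\dist(\nabla w_k(z),A)\to0$ as $k\to\infty$ and $z\to z_0$. Convex gradient constraints survive uniform limits, so
\begin{equation}\label{eq:cluster}
\dist(\nabla w(z),A)\to0\ \text{ as }z\to z_0,\qquad \nabla V\in A\ \text{ a.e.},
\end{equation}
where the first limit is taken over points at which $\nabla w$ exists.

Call $p\in A$ a \emph{peak} if it is the unique farthest point of $A$ from some $p_*\in\R^d$. Peaks are extreme points, so non-zero peaks belong to $\Sigma$. Moreover, $A$ is the closed convex hull of its peaks. Otherwise some ball contains all the peaks but not all of $A$. A farthest point of $A$ from the centre then lies outside the ball. It becomes the unique farthest point when the centre is moved directly away from it, which is a contradiction.

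The next lemma is the key step.

\begin{lemma}\label{lem:ray}
Let $p\ne0$ be a peak, let $q=g_0+p$, and let $V$ be any blow-up. Then $|q|\le f_0$ and
\begin{equation}\label{eq:ray}
V(R\beta)\le R\,p\cdot\beta\quad\text{for all }R>0 .
\end{equation}
Here $\beta=-q/f_0$ if $|q|=f_0$, and $\beta$ is any unit vector if $|q|<f_0$.
\end{lemma}

\begin{proof}
\emph{Step 1: rescaling.} Since $p\in\Sigma$, we can choose $k_j\to\infty$ and $z_j=(t_j,x_j)$ such that
\[
\nabla w_{k_j}(z_j)\to p,\qquad |z_j-z_0|\le\rho_j^2,\qquad \eps_{k_j}\le\rho_j^2,
\]
and $|w_{k_j}-w|\le\rho_j^2$ on a fixed neighbourhood of $z_0$. Set
\[
V_j(s,y)=\rho_j^{-1}w_{k_j}(t_j+\rho_j^2s,\,x_j+\rho_jy).
\]
Locally uniformly in $(s,y)$ we have $V_j\to V$, $\partial_sV_j\to0$ and $\dist(\nabla V_j,A)\to0$. Put $\lambda_j=\rho_j\lambda$ and $\kappa_j=\rho_j^2\kappa$. In the new variables $\rho_j^2\cM$ becomes
\[
\cM_j=\partial_s+\tfrac12\tr(aD^2)+\rho_jb\cdot\nabla-\lambda_j(\nabla g+\nabla V_j)\cdot\nabla ,
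\]
where $a,b,\nabla g,\lambda,\kappa$ are evaluated at the original point. Define
\[
G_j=|\nabla V_j-p_*|^2-|p-p_*|^2 .
\]
By \eqref{eq:grad}, $\cM\nabla w_k=\kappa\nabla w_k+O(1+\lambda+|D^2w_k|)$. Therefore
\begin{equation}\label{eq:MG}
\cM_jG_j\ge2\kappa_j\nabla V_j\cdot(\nabla V_j-p_*)+c|D^2V_j|^2-C\rho_j(1+\lambda_j).
\end{equation}
Since $0\in A$, we have $|p-p_*|>|p_*|$, and hence $p\cdot(p-p_*)>|p|^2/2$.

Let $Q$ be a compact neighbourhood of the origin. Both $G_j(0)$ and $\max_QG_j^+$ tend to zero. Choose $K_j\to\infty$ so slowly that
\[
K_j\big(\rho_j+|G_j(0)|+\max\nolimits_QG_j^+\big)\to0 .
\]
Given uniformly bounded smooth functions $\Phi_j$ on $Q$, let $P_j$ maximise $K_jG_j+\Phi_j$ over $Q$. Comparing with the value at the origin gives $G_j(P_j)\to0$. As $p$ is the unique farthest point, we obtain
\begin{equation}\label{eq:Pj}
\nabla V_j(P_j)\to p,\qquad \Phi_j(P_j)\ge\Phi_j(0)-o(1).
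\end{equation}
If $P_j$ is interior to $Q$ and $j$ is large, then \eqref{eq:MG} implies
\begin{equation}\label{eq:max}
cK_j\big(\kappa_j+|D^2V_j|^2\big)+\cM_j\Phi_j\le o(1)(1+\lambda_j)\quad\text{at }P_j .
\end{equation}

\emph{Step 2: $|q|\le f_0$.} Take $\Phi_j=-s^2-|y|^2$. Then $P_j\to0$ by \eqref{eq:Pj}, and \eqref{eq:max} gives $\kappa_j+|D^2V_j|^2\le o(1)(1+\lambda_j)$ at $P_j$. Multiplying \eqref{eq:pen} by $\rho_j$, we find at $P_j$
\[
\rho_j\Psi\le\kappa_j|V_j|+C|D^2V_j|+C\rho_j\le o(1)(1+\lambda_j).
\]
If $|q|>f_0$, then $H\ge c$ at $P_j$. Hence $\lambda_j=2\rho_j/\eps_{k_j}\to\infty$ and $\rho_j\Psi\ge c\lambda_j$, a contradiction.

\emph{Step 3: proof of \eqref{eq:ray}.} Write $y^\perp=y-(y\cdot\beta)\beta$ and take
\[
Q=\{|s|\le1,\ |y^\perp|\le1,\ -1\le y\cdot\beta\le R\}.
\]
For large constants $K$ and $\Lambda$, independent of $j$, let
\[
\varphi=\frac{1-e^{-Ky\cdot\beta}}K-K\big(|y^\perp|^2+s^2\big),\qquad \zeta_j=\varphi+p\cdot y-V_j,\qquad \Phi_j=e^{\Lambda\zeta_j}.
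\]
By \eqref{eq:Pj}, $\zeta_j(P_j)\ge-o(1)$. If $K$ is large, then $\zeta_j\le-1$ on all faces of $Q$ other than $\{y\cdot\beta=R\}$. So $P_j$ lies on that face or in the interior.

Suppose that $P_j$ is interior along a subsequence. At $P_j$ we have $\nabla\zeta_j=\nabla\varphi+o(1)$ and $\beta\cdot\nabla\varphi\ge e^{-KR}$. If $|q|=f_0$, then $-(\nabla g+\nabla V_j)\to f_0\beta$ at $P_j$. If $|q|<f_0$, then $\lambda_j=0$ there for large $j$. In both cases
\begin{align*}
\cM_j\Phi_j&=\Lambda\Phi_j\big(\cM_j\zeta_j+\tfrac\Lambda2\,a\nabla\zeta_j\cdot\nabla\zeta_j\big)\\
&\ge\Lambda\Phi_j\big(c_1\lambda_j+c_1\Lambda-C_1-C|D^2V_j|\big),
\end{align*}
where $c_1,C_1>0$ depend on $K$ and $R$ but not on $\Lambda$ or $j$. Choose $\Lambda$ with $c_1\Lambda\ge C_1+1$. The numbers $\Phi_j(P_j)$ are bounded and bounded away from zero. By Young's inequality, the term $|D^2V_j|$ is absorbed by $cK_j|D^2V_j|^2$ up to $o(1)$. The left-hand side of \eqref{eq:max} is then at least $c(1+\lambda_j)$, which is impossible.

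Thus $P_j$ lies on $\{y\cdot\beta=R\}$ for large $j$. A limit point gives $y_K$ with $y_K\cdot\beta=R$, $|y_K^\perp|\le1$ and
\[
V(y_K)-p\cdot y_K+K|y_K^\perp|^2\le1/K .
\]
Letting $K\to\infty$ proves \eqref{eq:ray}.
\end{proof}

\begin{lemma}\label{lem:plane}
Let $p\neq0$ be a peak and let $V$ be a blow-up. Then $V(y)\le p\cdot y$ whenever $V(y)>0$. The inequality holds for all $y$ if $u=v$, or $|g_0|\le f_0$, or $|q|<f_0$.
\end{lemma}

\begin{proof}
The case $|q|<f_0$ is Lemma \ref{lem:ray}, so let $|q|=f_0$. We claim that, for the points $y$ in question and all $y'$,
\begin{equation}\label{eq:cone}
V(y')\ge V(y)-g_0\cdot(y'-y)-f_0|y'-y| .
\end{equation}
If $u=v$ or $|g_0|\le f_0$, the bound in (B1) holds a.e.\ on $\R^d$, and \eqref{eq:cone} follows. Otherwise $V\ge0$ and $V(y)>0$. Along a ray from $y$, (B1) gives \eqref{eq:cone} up to the first zero of $V$. The right-hand side is affine along the ray, positive at $y$ and non-positive at that zero. It therefore stays non-positive afterwards, and the claim follows.

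Take $y'=R\beta$ in \eqref{eq:cone}, and use \eqref{eq:ray} and $q\cdot\beta=-f_0$. This gives
\[
V(y)\le-g_0\cdot y+f_0\big(|R\beta-y|-R\big).
\]
As $R\to\infty$, the right-hand side tends to $-g_0\cdot y+q\cdot y=p\cdot y$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}
Suppose first that $u=v^c$ and $|g_0|\le f_0$. A non-zero peak would give $0\le V(y)\le p\cdot y$ for all $y$, which is absurd. Hence $A=\{0\}$, and \eqref{eq:cluster} gives $\nabla w(z)\to0$ as $z\to z_0$. From now on $|g_0|>f_0$ and $u\in\{v,v^c\}$.

\emph{Step 1: the boundary is Lipschitz.} Rotate space so that $e_d=-g_0/|g_0|$. The gradient constraint gives $\partial_{x_d}w\ge c$ in $\cC$ near $z_0$. Since $w$ is locally Lipschitz in $(t,x)$, it increases from points of $\cC$ in all space-time directions close to $(0,e_d)$. Thus locally $\cC=\{x_d>\gamma(t,x')\}$ with $\gamma$ Lipschitz, and
\begin{equation}\label{eq:nondeg}
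w(t,x)\ge c\,\big(x_d-\gamma(t,x')\big)\quad\text{in }\cC .
\end{equation}
Every blow-up has $V(e_d)>0$. In particular $A\ne\{0\}$, so there is a non-zero peak.

\emph{Step 2: $A$ is a segment.} Suppose that $p_1\ne p_2$ are non-zero peaks. They are extreme points and $0\in A$, so neither is a positive multiple of the other. Lemma \ref{lem:plane} gives
\[
V^+(y)\le\min\{(p_1\cdot y)^+,(p_2\cdot y)^+\}.
\]
If $p_1$ and $p_2$ have opposite directions, then $V^+=0$. Otherwise make a linear change of variables, so that $V^+$ is subharmonic by (B2) and is supported in $S\times\R^{d-2}$, where $S$ is a planar sector of opening less than $\pi$. The supremum of $V^+$ over the last $d-2$ variables is subharmonic in the plane, grows at most linearly, and vanishes on $\partial S$. By the Phragm\'en--Lindel\"of theorem it is zero. Both cases contradict $V(e_d)>0$. Hence there is exactly one non-zero peak $p$, and
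\[
A=[0,p].
\]

\emph{Step 3: the normal is continuous.} Since $|\nabla w|\ge c$ in $\cC$ near $z_0$, \eqref{eq:cluster} gives $\nabla w/|\nabla w|\to p/|p|$ as $z\to z_0$ in $\cC$. This argument applies at every nearby point of $\Gamma$. Therefore $-\nabla_{x'}w/\partial_{x_d}w$ extends continuously to $\Gamma$ near $z_0$.

For small $\eta>0$, the level set $\{w=\eta\}$ is a graph whose spatial slope is this quotient. By \eqref{eq:nondeg} these graphs converge uniformly to $\gamma$, and their slopes converge uniformly too. Thus $\nabla_{x'}\gamma$ exists and is continuous, and $N(z_0)=p/|p|$.

Since $|g_0+|p|N|\le f_0<|g_0|$, equation \eqref{eq:roots} has roots $0<\ell_-\le|p|\le\ell_+$. This proves (i). We also record that
\begin{equation}\label{eq:sign}
(g_0+\ell_\pm N)\cdot N=\pm\tfrac12(\ell_+-\ell_-).
\end{equation}

\emph{Step 4: the boundary condition.} Let $u=v^c$. Since $V\ge0$, Lemma \ref{lem:plane} excludes $|q|<f_0$. So $|q|=f_0$, and \eqref{eq:ray} gives $0\le V(\beta)\le-p\cdot q/f_0$. By \eqref{eq:sign}, $|p|=\ell_-$. Then $p$ is the only point of $[0,p]$ at which $|g_0+\cdot\,|\le f_0$. By \eqref{eq:cluster}, $\nabla w(z)\to\ell_-N$ as $z\to z_0$ in $\cC$. We have now found the limit of $\nabla v^c$ at every point of $\Gamma$, which proves (ii).

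Let $u=v$. By Lemma \ref{lem:plane}, $V\le p\cdot y$ everywhere. Since $\nabla V\in[0,p]$, we also have $V\ge p\cdot y$ on $\{N\cdot y\le0\}$. So equality holds on this half-space, and (B3) gives $|q|=f_0$. If $|p|=\ell_-$, then as above $\nabla w\to p$ in $\cC$, and $\nabla V=p$ a.e.\ for every blow-up. This is case (a). Otherwise $|p|=\ell_+>\ell_-$. Since $p$ does not depend on the blow-up, we obtain case (b). The two cases prescribe different slopes on $\{N\cdot y<0\}$, so they exclude each other. \qed

\section{Further Estimates}\label{sec:further}

We now prove Theorem \ref{thm:holder}, beginning with part (ii).

\subsection{The penalty near the boundary}
For $z\in\cC$ define
\[
\mu(z)=\limsup_{k\to\infty,\ z'\to z}\Psi_k(z').
\]
This function is finite and upper semicontinuous. Fix $T_0<T$ and let $t<T_0$. Locally in $\cC_t$ we have $|\cL u_k|\le C+\Psi_k$ for large $k$. Hence $u(t,\cdot)\in W^{2,m}_{\rm loc}(\cC_t)$ for all $m<\infty$, and
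\begin{equation}\label{eq:Lu}
|\cL u(t,\cdot)|\le C+\mu(t,\cdot)\quad\text{a.e.\ in }\cC_t .
\end{equation}
Theorem \ref{thm:holder}(ii) therefore follows from the next lemma.

\begin{lemma}\label{lem:mu}
If $u=v^c$, then $\mu\le Cw^{-1/2}$ in $\cC\cap\{t<T_0\}$. If $u\in\{v,v^c\}$, then $\mu$ is bounded near each transversal point.
\end{lemma}

\begin{proof}
Let $\mu_0$ be as in \eqref{eq:MPsi}. Where $\mu>\mu_0$ we have $|\nabla u|=f$. Suppose that a smooth $B$ touches $\mu$ strictly from above at such a point $z$. Along a subsequence, $\Psi_k-B$ has local maxima $z_k\to z$ with $\Psi_k(z_k)\to\mu(z)$. Divide $c\lambda\Psi_k^2\le\cM B$ by $\lambda=2/\eps_k$ and pass to the limit. This gives $-\nabla u\cdot\nabla B\ge c\mu^2$ at $z$.

Put $\Theta=1/(\mu-\mu_0)^+$, a lower semicontinuous function with values in $(0,\infty]$. Taking $B=\mu_0+1/\varphi$, we see that
\begin{equation}\label{eq:decr}
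-\nabla u\cdot\nabla\varphi\le-c\quad\text{whenever a smooth $\varphi$ touches $\Theta$ from below.}
\end{equation}
We use the weak decrease theorem \cite[Ch.\ 4, Thm.\ 6.1]{CLSW}, applied to $\Theta+cs$ on an exhaustion of the domain. It gives the following statement. Let $F$ be a bounded continuous vector field on an open set, and let $\Theta$ be lower semicontinuous there. Suppose that $F\cdot D\varphi\le-c$ for all smooth $\varphi$ touching $\Theta$ from below. Then from each $z$ with $\Theta(z)<\infty$ there is an integral curve of $F$ along which $\Theta\le\Theta(z)-cs$, until the curve leaves the open set.

Take $F=(0,-\nabla u)$ and $z=(t,x)$ with $\mu(z)>\mu_0$. We obtain a curve in $\cC_t$ with $y(0)=x$ and $\dot y=-\nabla u(t,y)$, along which $\mu>\mu_0$. Since $\Theta>0$, it reaches a point $z_*\in\Gamma$ at a parameter $s_*\le\Theta(z)/c$.

Along the curve, $|\dot y|=f$ and $\frac{\ud}{\ud s}u=-f|\dot y|$. Since $|\nabla u|\le f$, the curve minimises $\int f\,|\ud y|$ between any two of its points, among curves in $\cC_t$. It is therefore a geodesic, and with this parametrisation $\ddot y=f\nabla f$. Consequently
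\[
\omega(s):=\tfrac{\ud}{\ud s}w(t,y(s))=-\nabla u\cdot\nabla w=-f^2-\nabla g\cdot\dot y
\]
satisfies $|\omega'|\le C$. Also $\omega(s_*)\le0$, because $w$ is positive before $s_*$ and vanishes at $s_*$.

Let $u=v^c$. By Theorem \ref{thm:main}(ii) and \eqref{eq:sign}, $\omega(s_*)$ equals either $0$ or $\frac12\ell_-(\ell_+-\ell_-)\ge0$. Hence $\omega(s_*)=0$ and
\[
w(z)\le Cs_*^2\le C(\mu(z)-\mu_0)^{-2}.
\]
Since $w$ is bounded, this proves the first claim.

In either game, the same formula for $\omega(s_*)$ shows that $z_*$ is not transversal. Transversal points form a relatively open subset of $\Gamma$. Indeed, $\ell_\pm$ are continuous, and near a transversal point $z_0$ we have $|\nabla w|\le\ell_-(z_0)+o(1)$ by \eqref{eq:cluster}, which excludes case (b). Thus $s_*$ is bounded below for $z$ near $z_0$, and so $\mu$ is bounded above.
\end{proof}

\subsection{Transversal points}
We fix $t=t_0$ and drop it from the notation. The proof combines the hodograph transform \cite{KN} with a compactness iteration as in \cite{DS}.

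We use two results of Li and Zhang \cite[Thms.\ 1.1 and 1.3]{LZ} on viscosity solutions in a half-ball, with a uniformly elliptic linear equation and a uniformly oblique condition on the flat side. First, a H\"older estimate holds up to the flat side, in terms of the ellipticity and obliqueness constants and the sup norms of the solution and data. Second, with constant coefficients and zero data, a $C^2$ estimate holds there.

\begin{proof}[Proof of Theorem \ref{thm:holder}(i)]
Near $x_0$, Theorem \ref{thm:main} shows that $y=(x',w(x))$ is a $C^1$ change of variables from $\overline{\cC_{t_0}}$ into $\{y_d\ge0\}$. Let $J$ be its Jacobian matrix and write its inverse as $x_d=\phi(y)$. Then
\[
\nabla w=\frac{(-\nabla_{y'}\phi,1)}{\phi_{y_d}},\qquad J^\top D^2\phi\,J=-\phi_{y_d}D^2w .
\]
By \eqref{eq:Lu} and Lemma \ref{lem:mu},
\[
|\tr(JaJ^\top D^2\phi)|\le C\ \text{ for }y_d>0,\qquad F(y',\nabla\phi)=0\ \text{ for }y_d=0 .
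\]
Here $F(y',P)=|\nabla g+(-P',1)/P_d|^2-f^2$, with the data evaluated at $(y',\phi(y',0))$. The matrix $JaJ^\top$ is continuous and positive definite. The function $F$ is Lipschitz in $y'$ and smooth in $P$. On the boundary, transversality gives $F_{P_d}=-2\nabla u\cdot\nabla w/\phi_{y_d}>0$.

Fix $\alpha\in(0,1)$. We claim that there are $\vartheta,\eta_0\in(0,1)$ with the following property. Let $\bar y$ be a nearby boundary point and let $\rho^\alpha\le\eta\le\eta_0$. Suppose that $l$ is affine, $F(\bar y',\nabla l)=0$, and $|\phi-l|\le\eta\rho$ on the half-ball $B^+_\rho(\bar y)$. Then there is an affine $\tilde l$ with
\[
F(\bar y',\nabla\tilde l)=0,\qquad|\phi-\tilde l|\le\vartheta^{1+\alpha}\eta\rho\ \text{ on }B^+_{\vartheta\rho}(\bar y).
\]

To see this, take a sequence of such configurations with $\eta\to0$. Since $\phi\in C^1$, we have $\nabla\phi-\nabla l\to0$ uniformly on the half-balls. Consider the functions $(\phi-l)(\bar y+\rho\,\cdot)/(\eta\rho)$. By the mean value theorem they solve linear oblique problems with data $O(\rho/\eta)=o(1)$. Along a subsequence the coefficients converge uniformly to constants. By the H\"older estimate, a further subsequence converges to a solution of the homogeneous limit problem.

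The first-order Taylor polynomial $l_0$ of this limit approximates it within $C\vartheta^2$ on $B^+_\vartheta$, with $C$ independent of the sequence. Choose $\vartheta$ so that $C\vartheta^2\le\frac12\vartheta^{1+\alpha}$. Since $l_0$ satisfies the limiting boundary condition, $F(\bar y',\nabla l+\eta\nabla l_0)=o(\eta)$. Changing the $y_d$-slope by $o(\eta)$ makes this quantity zero. This produces $\tilde l$ and proves the claim.

Start from the tangent plane at $\bar y$ and iterate. We obtain an affine approximation of order $|y-\bar y|^{1+\alpha}$, uniformly in $\bar y$. Together with interior $W^{2,m}$ estimates, this gives $\phi\in C^{1,\alpha}$ up to $\{y_d=0\}$. Since $\gamma=\phi(\cdot,0)$, the result follows.
\end{proof}

\subsection{The planar case}
\begin{proof}[Proof of Theorem \ref{thm:holder}(iii)]
Work near $x_0$ in $\Omega=\cC_{t_0}$, and let $\varrho(x)=\dist(x,\partial\Omega)$. Choose a smooth isothermal coordinate $\xi\in\mathbb C$ for $a$. In this coordinate, the principal part of $\cL$ is a positive multiple of $\partial_\xi\partial_{\bar\xi}$. By part (ii) and \eqref{eq:nondeg},
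\[
|\partial_{\bar\xi}\partial_\xi u|\le C\varrho^{-1/2}.
\]
We can write $\partial_\xi u=A_1u_{x_1}+A_2u_{x_2}$, where $A_1,A_2$ are smooth, complex-valued and linearly independent over $\R$. The map
\[
\zeta\mapsto f(x)\big(A_1(x)\cos\zeta+A_2(x)\sin\zeta\big)
\]
is holomorphic, with non-zero derivative for real $\zeta$. Recall that $\nabla u$ is continuous on $\overline\Omega$ and $|\nabla u|=f$ on $\partial\Omega$. By the implicit function theorem there is a continuous function $\zeta$ on $\overline\Omega$, near $x_0$, such that
\[
\partial_\xi u=f(A_1\cos\zeta+A_2\sin\zeta),\qquad \operatorname{Im}\zeta=0\ \text{ on }\partial\Omega,\qquad|\partial_{\bar\xi}\zeta|\le C\varrho^{-1/2}.
\]

Let $\zeta_1$ be the Cauchy transform of $\partial_{\bar\xi}\zeta$, restricted to the part of $\Omega$ in a small disc. The integral of $\varrho^{-1/2}$ over the part of this set in any disc of radius $R$ is at most $CR^{3/2}$. Hence $\zeta_1\in C^{1/2}$. The function $\zeta_2=\zeta-\zeta_1$ is holomorphic, and its imaginary part has $C^{1/2}$ boundary values.

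Let $\xi_1\in\partial\Omega$, and rotate $\xi$ so that the exterior normal at $\xi_1$ points along the negative real axis. The harmonic function $\operatorname{Re}\sqrt{\xi-\xi_1}$ is then comparable to $|\xi-\xi_1|^{1/2}$ on $\overline\Omega$ near $x_0$. Using it as a barrier gives
\[
|\operatorname{Im}\zeta_2(\xi)-\operatorname{Im}\zeta_2(\xi_1)|\le C|\xi-\xi_1|^{1/2}.
\]
Interior estimates and the Cauchy--Riemann equations yield $|\zeta_2'|\le C\varrho^{-1/2}$. In a Lipschitz domain this implies that $\zeta_2$ is $C^{1/2}$ up to the boundary. The same then holds for $\zeta$, for $\nabla u$, and for $N=\nabla w/|\nabla w|$.
\end{proof}

\section{A Remark on the Method}\label{sec:method}

Lemma \ref{lem:ray} has a probabilistic explanation, which is heuristic and was not used above. By \eqref{eq:grad}, the gradient $\nabla w_k$ along the optimally controlled path, sent to zero at rate $\kappa$, is nearly a martingale on small scales. It takes values near $A$. A martingale started at an extreme point of a convex set containing its range is constant. Hence the stopper does not stop, the direction of control does not turn, and any control is exerted along the ray in \eqref{eq:ray}. This mechanism needs neither obliqueness nor information about the action region, which is why it covers all points of $\Gamma\cap\cK$ in both games.

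\appendix
\section{Proof of Proposition \ref{prop:sharp}}

Throughout, $d=2$, $b=0$, $\sigma=I$, $r=0$ and $f=1$.

\begin{lemma}\label{lem:design}
Let $g\in C_b^\infty(\R^2)$, and let $\varphi$ be bounded and Lipschitz on $\R^2$. Suppose that on $O=\{\varphi>g\}$ the function $\varphi$ is smooth and subharmonic, with $|\nabla\varphi|\le1$. Let $E$ be a compact set disjoint from $\overline O$. Then there are $T>1$ and $h\in C_b^\infty(\R^2)$ such that, for $t<1$,
\[
v^c\ge\varphi\ \text{ on }\R^2,\qquad v\le v^c\le g\ \text{ on }E .
\]
If $\varphi$ is $1$-Lipschitz, then also $v\ge\varphi$.
\end{lemma}

\begin{proof}
Take $T=2+\sup(\varphi-g)^+$. Choose $h\le1$ equal to $1$ on $O$ and to $-K$ on a fixed $\rho$-neighbourhood of $E$. The lower bounds follow from Lemma \ref{lem:ver} applied to $\varphi-(t-1)^+$.

The penalised solutions are at most $\|g\|_\infty+T$, whatever the value of $K$. For $x_*\in E$, consider
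\[
g(x)+(2\|g\|_\infty+T)\rho^{-2}|x-x_*|^2 .
\]
If $K$ is large, this is a supersolution of \eqref{eq:pen} on $(0,T)\times B_\rho(x_*)$. It dominates $u_k$ on the lateral and terminal boundaries. Hence $u_k(t,x_*)\le g(x_*)$.
\end{proof}

\subsection{Continuous controls}
Use polar coordinates $(\varrho,\vartheta)$. On the sector $\{|\varrho-1|\le\frac12,\ 0\le\vartheta\le3\}$ let
\[
g=\vartheta+(\varrho-1)\chi,\qquad\chi=100\big[(\varrho-1)^2+(\vartheta-2)^2\big]-1,
\]
and extend $g$ to a function in $C_b^\infty$. For $\varrho\ge1$ put
\[
U=\vartheta+\int_1^\varrho\sqrt{1-s^{-2}}\,\ud s .
\]
Then $|\nabla U|=1$, $\Delta U\ge0$, and $U=g$ on $\{\varrho=1\}$. Let $O$ be the part of the sector where $\varrho>1$ and $U>g$. It lies in $\{\chi<1\}$, so it stays away from the edges of the sector. Apply Lemma \ref{lem:design} with $\varphi=U$ on $O$, $\varphi=g$ elsewhere, and $E$ the point $(\varrho,\vartheta)=(1,0)$.

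Let $t_0<1$ and let $x_0$ be the point $(\varrho,\vartheta)=(1,2)$. Near $x_0$ we have $\chi<0$, so $O$ coincides there with $\{\varrho>1\}$. Take $x$ near $x_0$ with $\varrho\ge1$. Follow $-\nabla U$ until the unit circle is reached, after length $\sqrt{\varrho^2-1}$, and then follow the circle to $E$. At arclength $s$ on this path, $g\le U(x)-s$.

If $v^c(t_0,x)>U(x)$, the gradient constraint in $\cC$ gives $v^c\ge v^c(t_0,x)-s>g$ along the whole path. This is false at $E$. Therefore $v^c(t_0,\cdot)=U$ on $\{\varrho\ge1\}$ near $x_0$. Since $|\nabla g(x_0)|=\sqrt2$, we have $(t_0,x_0)\in\Gamma\cap\cK$. Finally, $\partial_\varrho U\sim\sqrt{2(\varrho-1)}$ as $\varrho\downarrow1$, which proves (i).

\subsection{Controls with jumps}
For small $x$ with $x_2\ge0$, let
\[
\xi=x_2+ix_1,\qquad U(x)=\operatorname{Re}\big[\xi\,(\log(1/\xi))^{-1/2}\big],\qquad L(x_1)=\log(1/|x_1|).
\]
The function $U$ is harmonic for $x_2>0$ and is $C^1$ up to $x_2=0$, with $U(0)=0$ and $\nabla U(0)=0$. Also $U(x_1,0)\sim-\frac\pi4|x_1|L^{-3/2}$ as $x_1\to0$. Fix $\rho<\frac14$ so small that, on the closed upper half-disc $B^+$ of radius $\rho$,
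\begin{equation}\label{eq:U}
|\nabla U|\le\tfrac14,\qquad U\le\tfrac14x_2-\tfrac12|x_1|L^{-3/2}.
\end{equation}
Set $g_1=-2x_2+5|x|^2/\rho$ and $O=\{x\in B^+:U>g_1\}$. Then $O\subset B_{\rho/2}\cap\{x_2>0\}$ and $0\in\partial O$. Define
\[
\varphi(x)=\max\Big\{-2,\ \max_{y\in B^+}\big(U(y)-|x-y|\big)\Big\}.
\]
This function is bounded, $1$-Lipschitz and equal to $U$ on $B^+$. On the lower half-disc, $\varphi\le U(x_1,0)+|x_2|\le g_1$. Thus $\varphi\le g_1$ on $B_\rho\setminus O$.

Next let $e_\vartheta=(\sin\vartheta,-\cos\vartheta)$ and $\chi(\vartheta)=\exp(-|2\vartheta|^{-2/3})$. With $\chi(0)=0$, the function $\chi$ is smooth. For $x=\varrho e_\vartheta$ with $|\vartheta|<1$ and $|\varrho-1|<\frac12$, and for $y\in B^+$, \eqref{eq:U} gives
\[
U(y)-|x-y|\le U(y)+y\cdot e_\vartheta-\varrho\le|y_1|\big(|\vartheta|-\tfrac12L(y_1)^{-3/2}\big)-\varrho .
\]
The bracket is positive only if $|y_1|<\chi(\vartheta)$. Hence $\varphi\le g_2:=\chi(\vartheta)-\varrho$ on this sector.

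Let $E=\{e_\vartheta:|\vartheta|\le\frac12\}$. Glue $g_1$, $g_2$ and the constant $\sup\varphi$ with a partition of unity. This gives $g\in C_b^\infty$ with $g=g_1$ near $\overline B_{\rho/2}$, $g=g_2$ near $E$, and $\{\varphi>g\}=O$. Apply Lemma \ref{lem:design} and let $t_0<1$. Since $v$ is $1$-Lipschitz in space,
\[
\varphi(x)\le v(t_0,x)\le g(e_\vartheta)+|x-e_\vartheta|\le\chi(\vartheta)-x\cdot e_\vartheta+|x|^2\qquad\text{for }|\vartheta|\le\tfrac12 .
\]
Thus $v(t_0,0)=0=g(0)$. As $0\in\partial O$ and $\nabla g(0)=(0,-2)$, we have $(t_0,0)\in\Gamma\cap\cK$.

By Theorem \ref{thm:main}, the boundary near the origin is a $C^1$ graph $x_2=\gamma(x_1)$ with $\gamma(0)=0$. On it $v=g\ge-2\gamma$, so
\[
(2+\cos\vartheta)\,\gamma(x_1)\ge x_1\sin\vartheta-\chi(\vartheta)-Cx_1^2 .
\]
Choose $\vartheta=\operatorname{sign}(x_1)L(x_1)^{-2}$. For small $x_1$ we have $\chi(\vartheta)\le x_1^2$, and therefore
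\[
\gamma(x_1)\ge\frac{|x_1|}{4\log^2(1/|x_1|)} .
\]
So $\gamma$ has a local minimum at $0$ and $\gamma'(0)=0$. The last inequality then rules out $\gamma\in C^{1,\alpha}$ for every $\alpha>0$. This proves (ii). \qed

\begin{thebibliography}{99}
\bibitem{ABC} P.~Albano, V.~Basco, P.~Cannarsa, The distance function in the presence of an obstacle, \emph{Calc. Var. Partial Differential Equations} 61 (2022).
\bibitem{AC} H.~W.~Alt, L.~A.~Caffarelli, Existence and regularity for a minimum problem with free boundary, \emph{J. Reine Angew. Math.} 325 (1981).
\bibitem{Bony} J.-M.~Bony, Principe du maximum, in\'egalit\'e de Harnack et unicit\'e du probl\`eme de Cauchy pour les op\'erateurs elliptiques d\'eg\'en\'er\'es, \emph{Ann. Inst. Fourier} 19 (1969).
\bibitem{BD1} A.~Bovo, T.~De Angelis, On the saddle point of a zero-sum stopper vs.\ singular-controller game, arXiv:2401.17719.
\bibitem{BD2} A.~Bovo, T.~De Angelis, Finite-time horizon, stopper vs.\ singular-controller games on the half-line, arXiv:2409.06049.
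\bibitem{BDI} A.~Bovo, T.~De Angelis, E.~Issoglio, Variational inequalities on unbounded domains for zero-sum singular-controller vs.\ stopper games, arXiv preprint (2022).
\bibitem{BDP} A.~Bovo, T.~De Angelis, J.~Palczewski, Stopper vs.\ singular-controller games with degenerate diffusions, arXiv:2312.00613.
\bibitem{BM} A.~Bovo, A.~Milazzo, Global regularity of the value function in a stopper vs.\ singular-controller game, arXiv:2506.19129.
\bibitem{Caf} L.~A.~Caffarelli, A Harnack inequality approach to the regularity of free boundaries. I, \emph{Rev. Mat. Iberoamericana} 3 (1987).
\bibitem{CV} L.~A.~Caffarelli, J.~L.~V\'azquez, A free-boundary problem for the heat equation arising in flame propagation, \emph{Trans. Amer. Math. Soc.} 347 (1995).
\bibitem{CLSW} F.~H.~Clarke, Yu.~S.~Ledyaev, R.~J.~Stern, P.~R.~Wolenski, \emph{Nonsmooth Analysis and Control Theory}, Springer, 1998.
\bibitem{DS} D.~De Silva, Free boundary regularity for a problem with right hand side, \emph{Interfaces Free Bound.} 13 (2011).
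\bibitem{DSS} D.~De Silva, O.~Savin, Minimizers of convex functionals arising in random surfaces, \emph{Duke Math. J.} 151 (2010).
\bibitem{Ev} L.~C.~Evans, A second order elliptic equation with gradient constraint, \emph{Comm. Partial Differential Equations} 4 (1979).
\bibitem{HSZ} D.~Hernandez-Hernandez, R.~S.~Simon, M.~Zervos, A zero-sum game between a singular stochastic controller and a discretionary stopper, \emph{Ann. Appl. Probab.} 25 (2015).
\bibitem{KS} I.~Karatzas, W.~D.~Sudderth, The controller-and-stopper game for a linear diffusion, \emph{Ann. Probab.} 29 (2001).
\bibitem{KN} D.~Kinderlehrer, L.~Nirenberg, Regularity in free boundary problems, \emph{Ann. Scuola Norm. Sup. Pisa} 4 (1977).
\bibitem{LSU} O.~A.~Lady\v zenskaja, V.~A.~Solonnikov, N.~N.~Ural'ceva, \emph{Linear and Quasilinear Equations of Parabolic Type}, Amer. Math. Soc., 1968.
\bibitem{LZ} D.~Li, K.~Zhang, Regularity for fully nonlinear elliptic equations with oblique boundary conditions, \emph{Arch. Ration. Mech. Anal.} 228 (2018); arXiv:1901.06135.
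\bibitem{MS} A.~P.~Maitra, W.~D.~Sudderth, The gambler and the stopper, in \emph{Statistics, Probability and Game Theory}, IMS Lecture Notes Monogr. Ser. 30, 1996.
\end{thebibliography}

\end{document}
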